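# No Model-Free Bayesian Path: Reliable Posterior-Mean Decisions in Finite Stochastic MDPs Need a Prior over World Models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Offline reinforcement learning, Bayesian inference, world models.

## Summary

A Bayesian agent can choose good actions in a deterministic environment with a prior on values alone. We prove that this fails in finite stochastic environments. If maximising a posterior mean selects the best action at one state with exponentially small error probability, in every such environment, then the prior must cover essentially the whole space of world models.

## Contribution(s)

1. We show that reliable action selection at one state forces the prior to have full support on $S(SA-A+1)$ of the $S^2A$ parameters of a world model. For one step of policy improvement, it forces full support on all $S^2$ parameters of the policy's own model.
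   **Context:** Valdettaro et al. (2026) state without proof that stochastic environments call for a world model. We assume finitely many rewards, independent transitions, and reliability under every positive data distribution.
2. We construct a reliable agent whose posterior over values is inconsistent.
   **Context:** The first result therefore cannot be obtained by assuming that the agent learns its values.
3. We show that a smooth, full-rank summary of a Markov decision process (MDP) that determines an optimal policy has dimension at least $S^2(A-1)-S+1$.
   **Context:** This result is not specific to Bayesian methods. It is local, near an MDP in which all actions tie, and it is attained near a generic such MDP.

## Abstract

Bayesian decision theory suggests a simple recipe for offline reinforcement learning (RL): condition a prior on the observed transitions and maximise posterior expected value. We ask whether this can be done without modelling the environment. We study discounted MDPs with $S$ states, $A\ge2$ actions and finitely many rewards. The prior, the normalised per-transition likelihood and the integrable values attached to each hypothesis are arbitrary. Suppose that, for every positive transition kernel and data distribution, the agent identifies the unique best action at one fixed state with exponentially small error probability. We prove that its prior has full support on the mean rewards and transition probabilities at all other states. No accuracy is required of its values, and its estimated action gaps may vanish. The main step combines a martingale identity with the uniqueness of moments. It shows that data generated by the agent's best-fitting hypothesis cannot reverse a reliable decision. We also give a sharp local dimension bound for smooth summaries that determine an optimal policy.

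## 1 Introduction

Valdettaro et al. (2026) formulate offline RL as the maximisation of a posterior mean. They place a conservative prior on action-values and use the Bellman equation as a likelihood. In deterministic tabular environments, a suitable prior makes the greedy action agree with the true greedy action among those supported by the data. The model has only $SA$ parameters.

Most applications of offline RL are stochastic. There, the Gaussian Bellman likelihood inherits the bias of the squared temporal-difference (TD) error (Baird, 1995). Valdettaro et al. expect that a fully Bayesian treatment would then need a world model. The failure of one likelihood does not establish this. Another likelihood might remove the bias using a few nuisance parameters. More importantly, an agent only has to rank actions, and a biased critic can rank them correctly. Its ranking might even depend on a vanishing difference between two large posterior integrals, about which the usual theory of misspecified models says nothing.

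We show that none of these possibilities gives a reliable model-free agent, where reliable means that the error probability decays exponentially in every environment. For finite MDPs and normalised per-transition likelihoods, reliability at a single state already forces a prior over essentially all world models (Section 4). This holds even though a reliable agent need not learn the true values (Section 5). A related obstruction applies to smooth estimators that use no likelihood (Section 6).

## 2 Related Work

**Necessity of world models.** Richens et al. (2025) recover a transition kernel from an agent that performs well on a large family of multi-step goals. Cifuentes (2026) extends this to stochastic policies and partial observability. Letcher et al. (2026) recover the kernel from action-values under a rank condition. In these results the agent's outputs contain enough information to determine the model. Here there is one task and the output is one action, so such a reconstruction is impossible. Cheikhi & Russo (2024) study a different cost of value-based learning, the loss of statistical efficiency.

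**Bayesian inference in RL.** Gaussian-process TD methods place priors on values (Engel et al., 2005; Valdettaro et al., 2026), whereas Ni et al. (2026) maximise expected return under a posterior over models. The bias of the squared TD error can be removed by subtracting an auxiliary regression (Antos et al., 2008), and Dann et al. (2021) build a pseudo-posterior on this idea. Their weights do not factorise over transitions, so they fall outside our setting.

**Inference under misspecification.** Posteriors concentrate on the hypotheses closest to the truth in Kullback–Leibler (KL) divergence (Berk, 1966). The closest classical analogue of our theorem is due to Gouriéroux et al. (1984): a pseudo-likelihood that always estimates a mean consistently must be a linear exponential family. Frongillo & Kash (2021) study how many parameters a loss needs to recover a statistic. Our hypothesis concerns only the sign of a posterior mean. The tilts in our proof are analogues of the least favourable submodels of van der Laan & Gruber (2016), and our invariance argument is a KL version of that of Bony (1969).

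## 3 Problem Setting and Probabilistic Model

**Setting and notation.** There are $S$ states $\mathcal S$ and $A\ge2$ actions $\mathcal A$, and the discount is $\gamma\in(0,1)$. Rewards lie in a finite set $\mathcal R$ with extremes $r_-<r_+$. Write $X=\mathcal S\times\mathcal A$ and $Y=\mathcal R\times\mathcal S$.

A *kernel* $p$ gives a law $p_x$ of $(r,s')\in Y$ for each $x\in X$. We call $p_x$ a *row*. Let $\mathcal K$ be the set of kernels with strictly positive entries. The *world model* of $p\in\mathcal K$ consists of its mean rewards and next-state laws,
$$(R_x,P_x)\in\mathcal W:=(r_-,r_+)\times\operatorname{int}\Delta(\mathcal S).$$
The set $\mathcal W$ has dimension $S$, so a world model has $S^2A$ parameters.

An *environment* is a kernel $p\in\mathcal K$ together with a positive distribution $\mu$ on $X$. The dataset $\mathcal D_n$ consists of $n$ independent transitions with $x\sim\mu$ and $(r,s')\sim p_x$.

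We consider two tasks. In *control*, $Q$ is the optimal action-value function. In *improvement*, $Q=Q^\pi$ for a fixed deterministic policy $\pi$. In either task, a *best action* at $s$ is a maximiser of $Q(s,\cdot)$.

**Probabilistic model.** An *agent* has a prior $\Pi$ on an arbitrary measurable space $\Theta$. Each hypothesis $\theta$ measurably specifies a kernel $q_\theta$, used as the likelihood, and values $\psi_\theta\in\mathbb R^X$. We assume only that $\psi$ is $\Pi$-integrable. The agent acts greedily on
$$\hat Q_n=\mathbb E(\psi_\theta\mid\mathcal D_n),\qquad \Pi(d\theta\mid\mathcal D_n)\propto\prod_{i=1}^n q_\theta(r_i,s_i'\mid x_i)\,\Pi(d\theta).$$

This includes model-free agents. A likelihood that only predicts $r$ given $(x,s')$ can be multiplied by a uniform law on $s'$ without changing the posterior. For example, take $\theta=\psi_\theta\in\mathbb R^X$ and normalise the Gaussian Bellman likelihood over $\mathcal R$.

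The values need not be those of the MDP $q_\theta$. They may instead be risk-sensitive utilities, or indicators that an action is optimal.

**Definition 1.** *An agent is reliable at $s_0$ if, in every environment with a unique best action at $s_0$, the probability that this action fails to be the unique maximiser of $\hat Q_n(s_0,\cdot)$ decays exponentially in $n$.*

The rate may depend on the environment, and an undefined posterior counts as a failure. Equivalently, the agent is eventually right along every sequence of datasets whose frequencies converge to the truth (Appendix A). A Dirichlet prior on kernels, with their true values as $\psi$, is reliable.

## 4 Reliable Decisions Need World-Model Priors

**Theoretical results.** Fix a state $s_0$. For control, fix any action $a_0$ and put
$$H=\{(s,a):s\ne s_0\}\cup\{(s_0,a_0)\}.$$
For improvement, put $a_0=\pi(s_0)$ and $H=\{(s,\pi(s)):s\in\mathcal S\}$.

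**Theorem 1.** *In the setting of Section 3, suppose that an agent is reliable at $s_0$. Then its prior on $(R_x,P_x)_{x\in H}$, computed from $q_\theta$, gives positive probability to every nonempty open subset of $\mathcal W^H$.*

The conclusion concerns the joint law of these rows. Sharing parameters between states or actions therefore does not help.

**Corollary 2.** *Let $\Theta\subseteq\mathbb R^d$. Suppose that $\Theta$ is bounded and $\theta\mapsto q_\theta$ is Lipschitz, or that this map is definable in an o-minimal structure. Then reliability at one state requires*
$$d\ge S(SA-A+1)\ \text{ for control},\qquad d\ge S^2\ \text{ for improvement}.$$

The second condition covers finite formulas in arithmetic operations, $\exp$, $\log$ and $\max$, and hence standard neural networks.

When values depend continuously on the likelihood, the failure persists with probability one.

**Corollary 3.** *Suppose that $q_\theta\in\mathcal K$ and $\psi_\theta=\Psi(q_\theta)$ for a bounded continuous $\Psi$, and that the conclusion of Theorem 1 fails. Then there is an environment with a unique best action at $s_0$ in which $\hat Q_n$ converges almost surely, and its limit values a strictly worse action at least as highly as the best one.*

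The obstruction depends only on the support of the prior. Changing the mean or variance of a conservative value prior cannot remove it.

**Idea of the proof.** Appendix B proceeds in three steps.

1. Posterior means are martingales under the agent's own predictions. Adding data from its best-fitting hypothesis can therefore reverse a decision only if that decision rested on exponentially precise cancellation. A moment argument rules this out.
2. A rarely sampled action at $s_0$ has little effect on the fit to the other rows, but the agent must still rank it correctly. Varying this action shows that the best fit to $H$ preserves the whole value function.
3. The support is then invariant under exponential tilts by TD errors. These tilts change the value function and so do not commute. Their commutators move the transition probabilities in every direction.

## 5 Reliable Decisions Without Correct Values

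Reliability does not imply that the posterior finds the true values. Let $\Gamma_s$ be the difference between the two largest entries of $Q(s,\cdot)$, and let $E=\{0,1,\frac12,\frac14,\dots\}$.

**Proposition 4.** *For either task, there is an agent that is reliable at every state, uses the true values of $q_\theta$ as $\psi_\theta$, and has only hypotheses with $\Gamma_s\in E$ for some $s$.*

If no true gap lies in $E$, this agent gives a neighbourhood of the true $Q$ posterior probability zero. The example also shows that $H$ cannot be replaced by $X$ in Theorem 1.

## 6 Beyond Likelihoods

Many methods estimate a finite-dimensional summary $\Phi(p)$ and read a policy from it. For a smooth, non-degenerate M- or Z-estimator, $\Phi$ is a submersion: its derivative has full row rank.

**Theorem 5.** *Let $z\in\mathcal K$ be a kernel in which every action is optimal. Let $\Phi$ be a $C^1$ submersion from a neighbourhood of $z$ in $\mathcal K$ to $\mathbb R^d$. If an optimal deterministic policy for $p$ is a function of $\Phi(p)$ on this neighbourhood, then*
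$$d\ge S^2(A-1)-S+1.$$
*Equality is attained near $z$ whenever every $S$ of its vectors $e_s-\gamma P_{(s,a)}$ are linearly independent.*

The $SA$-dimensional summary $Q^*$ escapes the bound because it is not differentiable at ties. Such non-differentiability is a known obstacle to regular inference (Hirano & Porter, 2012). Theorem 5 shows that no small, smooth, full-rank summary can replace $Q^*$. Its proof adapts the observation of Whitney (1965) that cross-ratios obstruct smooth equivalence.

## 7 Discussion and Limitations

Within the setting of Section 3, we have proved that a reliable posterior-mean maximiser needs a prior over world models. The restriction to posterior *means* matters. A finite prior with sufficiently many generic hypotheses has log posterior odds that determine all transition counts. An unrestricted function of that posterior could therefore implement model-based planning.

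The theorem constrains what the prior supports. It does not say that the agent must store a model, which might be integrated out.

The proof uses a fixed prior, a likelihood normalised on a finite outcome set, and data distributions in which some actions are arbitrarily rare. It does not cover trajectory-level likelihoods, pseudo-posteriors or restricted classes of environments. We also require exponential reliability. Whether mere convergence of the error probability to zero suffices remains open, although Corollary 3 settles the case of bounded continuous $\Psi$ with non-vanishing estimated gaps. We give no bound for a fixed positive regret tolerance.

# Supplementary Materials

## A Notation and Standard Facts

We identify an environment with a positive vector $m\in\mathbb R^{X\times Y}$, up to scale, through $m_x\propto\mu_xp_x$. We write $|\cdot|$ for the $\ell_1$ norm. A dataset has a count vector $N$ with $n=|N|$, and its likelihood is $q^N=\exp\langle N,\log q\rangle$. For $\lambda\in[0,\infty)^X$, the vector $\lambda q$ has rows $\lambda_xq_x$. Products of functions on $Y$ are pointwise.

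**Best fits.** For a nonempty relatively closed $\mathcal M\subseteq\mathcal K$, put
$$h(m)=\max_{q\in\mathcal M}\langle m,\log q\rangle,$$
and let $\mathrm{Fit}(m)$ be the set of maximisers. The objective has compact superlevel sets in $\mathcal K$, locally uniformly in $m$. Hence $\mathrm{Fit}(m)$ is nonempty and compact. If $m^j\to m$, best fits to $m^j$ have a subsequence converging to a best fit to $m$.

The function $h$ is convex, and $\log q$ is a subgradient for each best fit $q$. The best fit is therefore unique for almost every $m$.

If $|m|=1$ and $O\supseteq\mathrm{Fit}(m)$ is open, there is $c>0$ such that
$$q^N\le e^{n(h(m)-c)}\quad\text{for all }q\in\mathcal M\setminus O\text{ and all }N/n\text{ near }m. \tag{1}$$
This follows from compactness, together with $\log q\le0$ and $N/n\ge(1-\varepsilon)m$ for small $\varepsilon$.

**Reliability in terms of counts.** For $|m|=1$, the count vector $N$ has probability at least
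$$(n+1)^{-|X||Y|}e^{-n\,\mathrm{KL}(N/n\|m)}.$$
Exponentially small error thus implies that the agent is right for *every* $N$ with $n$ large and $N/n$ in some neighbourhood of $m$. Hoeffding's inequality gives the converse.

**Leaves.** The *leaf* of a positive kernel $q$ consists of the kernels with rows proportional to $q_x(r,s')e^{\alpha_xr+f_x(s')}$, for arbitrary $\alpha_x$ and $f_x$. Each row ranges over a full exponential family, whose mean map is a bijection onto $\mathcal W$ (Brown, 1986).

**TD errors.** Let $\mathcal V=(r_-/(1-\gamma),\,r_+/(1-\gamma))^{\mathcal S}$. This cube contains the value functions of all positive kernels. For $x=(s,a)$, put
$$\delta_x^V(r,s')=r+\gamma V(s')-V(s).$$
For $V\in\mathcal V$, this function takes both signs, as one sees by taking $s'=s$. A row $q_x$ is *tight at $V$* if $\langle q_x,\delta_x^V\rangle=0$.

**The Chow–Rashevskii theorem.** Suppose that smooth vector fields and their iterated Lie brackets span every tangent space of a connected manifold. Then any two points are joined by finitely many forward or backward integral curves of these fields (Agrachev & Sachkov, 2004).

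## B Proof of Theorem 1

Choose $a_1\ne a_0$ and write $x_i=(s_0,a_i)$. Push the signed measure $(\psi_\theta(x_0)-\psi_\theta(x_1))\Pi(d\theta)$ forward by $\theta\mapsto q_\theta$, and let $\sigma$ be its restriction to $\mathcal K$. Put
$$F(N)=\int q^N\,\sigma(dq).$$
When all counts are positive, $F(N)$ has the sign of $\hat Q_n(x_0)-\hat Q_n(x_1)$. Reliability implies $\sigma\ne0$. In this appendix, $\mathcal M$ is the support of $|\sigma|$ in $\mathcal K$.

### B.1 Decisions cannot be reversed by the best fit

**Lemma 6.** *For each environment with $|m|=1$, there is a sequence of count vectors with $n\to\infty$, $N/n\to m$ and $|F(N)|\ge e^{nh(m)-o(n)}$.*

*Proof.* Otherwise there are $c>0$, $n_0$ and a convex neighbourhood $U$ of $m$ such that
$$|F(N)|\le e^{n(h(m)-c)}\quad\text{whenever }n\ge n_0\text{ and }N/n\in U.$$

Take $q^*\in\mathrm{Fit}(m)$ and let $J=|X||Y|$. Choose a large positive integer vector $b$ nearly proportional to $m$. The vectors $b_j=b+e_j$, for $j\le J$, are linearly independent and have a common norm $\ell$. We can arrange that $\ell\ge n_0$, that all $b_j/\ell\in U$, and that
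$$(q^*)^{b_1}>\rho:=e^{\ell(h(m)-c)}.$$

The map $q\mapsto t=(q^{b_1},\dots,q^{b_J})\in[0,1]^J$ is a homeomorphism onto its image. The image $\nu$ of $\sigma$ therefore has a support point with $t_1>\rho$. On the other hand, for every nonzero multi-index $k$,
$$\Big|\int t^k\,d\nu\Big|=\Big|F\Big(\sum_jk_jb_j\Big)\Big|\le\rho^{|k|}.$$

Fix $k_2,\dots,k_J$, and let $\nu'$ be the $t_1$-marginal of $t_2^{k_2}\cdots t_J^{k_J}\nu$. Its $j$th moment is $O(\rho^j)$. Its Stieltjes transform $\int(\zeta-t_1)^{-1}d\nu'$ thus extends holomorphically to $|\zeta|>\rho$, and Stieltjes inversion gives $\nu'=0$ on $(\rho,1]$.

This holds for all $k_2,\dots,k_J$. By density of polynomials, $\nu$ vanishes on $\{t_1>\rho\}$, a contradiction. ∎

**Lemma 7.** *Suppose that $\mathrm{Fit}(m)=\{q\}$ and $\lambda\ge0$. It is impossible for one of $a_0,a_1$ to be the unique best action at $s_0$ in $m$ and the other to be the unique best action in $m+\lambda q$.*

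*Proof.* Rescale $m$ and $\lambda$ so that $|m|=1$. By symmetry, suppose that $a_0$ is best in $m$ and $a_1$ is best in $m+\lambda q$. Take the sequence from Lemma 6. Reliability makes $F(N)$ eventually positive, so
$$F(N)\ge e^{nh(m)-o(n)}. \tag{2}$$

Under a hypothesis $q'$, draw $\lfloor\lambda_xn\rfloor$ further outcomes from each row. Their counts $N'$ have probability $C(N')(q')^{N'}$, where $C(N')$ does not depend on $q'$. These probabilities sum to one, so
$$F(N)=\sum_{N'}C(N')F(N+N').$$

Reliability in $m+\lambda q$ gives $\eta>0$ such that, for large $n$, every term with $|N'/n-\lambda q|\le\eta$ is negative. Hence
$$F(N)\le\int(q')^N\,\mathbb P_{q'}\big(|N'/n-\lambda q|>\eta\big)\,|\sigma|(dq').$$

On a small neighbourhood of $q$, the probability is uniformly exponentially small by Hoeffding's inequality, and $(q')^N\le e^{nh(m)+o(n)}$. Outside that neighbourhood, (1) applies. Thus $F(N)\le e^{n(h(m)-c')}$ for some $c'>0$ and all large $n$, contradicting (2). ∎

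### B.2 Best fits preserve values

Let $\mathcal M_H$ be the closure, among positive kernels on $H$, of the restrictions of $\mathcal M$ to $H$. Define $h_H$ and $\mathrm{Fit}_H$ accordingly.

For a positive vector $m$ on $H\times Y$, let $V(m)$ be the optimal value function of the MDP restricted to $H$. For improvement, this is $V^\pi$. Call a row *optimal* if it is tight at $V(m)$.

**Lemma 8.** *If $\mathrm{Fit}_H(m)=\{q\}$, then $V(m+\lambda q)=V(m)$ for every $\lambda\in[0,\infty)^H$.*

*Proof.* Suppose that $V=V(m)$ and $V'=V(m+\lambda q)$ differ. Write $\delta=\delta^V_{x_0}$ and $\delta'=\delta^{V'}_{x_0}$.

These vectors are not proportional. Their dependence on $r$ would force the factor to be one. Then $\gamma(V'-V)(s')=(V'-V)(s_0)$ for all $s'$, which gives $V'=V$.

Since $\delta$ takes both signs, there is a positive law $\zeta$ with $\langle\zeta,\delta\rangle=0\ne\langle\zeta,\delta'\rangle$. Perturb $\zeta$ so that these two numbers have strictly opposite signs. Also choose a positive law $\xi$ so close to the point mass at $(r_-,s_0)$ that $\langle\xi,\delta\rangle$ and $\langle\xi,\delta'\rangle$ are negative.

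Extend both kernels to $X$, using $\zeta$ at $x_1$ and $\xi$ at the other missing rows. In the first extension, $a_0$ is uniquely best if $\langle\zeta,\delta\rangle<0$, and $a_1$ is uniquely best if $\langle\zeta,\delta\rangle>0$. For improvement this is immediate. For control, $V$ remains the optimal value without $x_1$, and a positive advantage at $x_1$ means that every optimal policy uses it. The same holds for the second extension with $\delta'$. The two extensions thus have opposite best actions.

Choose environments $m^j\to(m,0)$ with unique best fits $q^j$, whose normalised rows outside $H$ converge to the chosen laws. For every $q'\in\mathcal M$,
$$\langle m^j_H,\log q^j_H\rangle\ge\langle m^j,\log q^j\rangle\ge\langle m^j,\log q'\rangle\longrightarrow\langle m,\log q'_H\rangle.$$
The left side therefore has lower limit at least $h_H(m)$, which forces $q^j_H\to q$.

Extend $\lambda$ by zero. For large $j$, the environments $m^j$ and $m^j+\lambda q^j$ have opposite unique best actions. This contradicts Lemma 7. ∎

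**Lemma 9.** *For each $m$, some $q\in\mathrm{Fit}_H(m)$ is tight at $V(m)$ on all optimal rows of $m$.*

*Proof.* First fix one optimal row $x$. Suppose that it is the only optimal row at its state and that the best fit $q$ is unique. By Lemma 8, adding $q_x$ to $m_x$ leaves the value unchanged. The other rows at that state remain strictly suboptimal, so $m_x+q_x$ is tight. Hence $q_x$ is tight.

Any $m$ in which $x$ is optimal is a limit of such points: lower the rewards of competing rows slightly, then perturb generically. Thus each optimal row is tight in *some* best fit.

Now let $T$ be the set of optimal rows and $V=V(m)$. Consider
$$L=\{m'>0:\ \langle m'_x,\delta_x^V\rangle=0\text{ for }x\in T,\ \ \langle m'_x,\delta_x^V\rangle<0\text{ for }x\in H\setminus T\}.$$
This is a relatively open convex subset of a linear subspace, and all its points have value $V$. The convex function $h_H|_L$ is differentiable on a dense set.

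At such a point, the logarithms of any two best fits $q,q'$ differ by a vector orthogonal to the subspace. So $q'_x=q_xe^{c_x\delta_x^V}$ for $x\in T$. If $q_x$ is tight, normalisation and strict Jensen's inequality force $c_x=0$. Every best fit at this point is therefore tight on all of $T$. Let these points tend to $m$. ∎

### B.3 The support is invariant under TD tilts

Call a piecewise $C^1$ path $z(t)$ of positive kernels on $H$ *admissible* if
$$\dot z_x=a_x(t)\,z_x\,\delta_x^{V(z)},$$
where the coefficients are bounded and $a_x(t)=0$ unless $x$ is optimal in $z(t)$. Admissible paths stay in one leaf, and their reversals are admissible.

**Lemma 10.** *An admissible path that starts in $\mathcal M_H$ stays in $\mathcal M_H$.*

*Proof.* The function $D(t)=\min_{q\in\mathcal M_H}\sum_x\mathrm{KL}(z_x(t)\|q_x)$ is Lipschitz. At time $t$, take the minimiser $q$ from Lemma 9 and put
$$\phi_x=\log(z_x/q_x)+q_x/z_x-1\ge0.$$
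Then $\langle z_x,\phi_x\rangle=\mathrm{KL}(z_x\|q_x)$. Both $z_x$ and $q_x$ are tight whenever $a_x\ne0$. Holding $q$ fixed therefore gives, for almost every $t$,
$$D'(t)\le\sum_xa_x\langle z_x\delta_x,\log(z_x/q_x)\rangle=\sum_xa_x\langle z_x\delta_x,\phi_x\rangle\le C\,D(t).$$
Since $D(0)=0$, Gronwall's inequality gives $D\equiv0$. ∎

Fix a deterministic policy and index its rows by states. Let $V$ be its value function and put $y(r,s')=r+\gamma V(s')$. Use the coordinates $\log z_s$ modulo constants. Let $Z_s$ be the vector field that moves row $s$ with velocity $y$ and fixes the other rows. Equivalently, $\dot z_s=z_s\delta_s^V$. These fields are analytic and bounded, so their flows exist for all time.

**Lemma 11.** *The fields $Z_s$ and their iterated brackets span the tangent space of the leaf at every point.*

*Proof.* Let $G=(I-\gamma P)^{-1}$ and $g_u(r,s')=\gamma G(s',u)$. The functions $g_u$ span all functions of $s'$, and their sum is constant. Differentiating the Bellman equation and the resolvent shows that a perturbation $\xi$ of $\log z_t$ gives
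$$dy=\mathrm{Cov}_t(\xi,y)\,g_t,\qquad dg_u=\mathrm{Cov}_t(\xi,g_u)\,g_t. \tag{3}$$
Here $\mathrm{Cov}_t$ denotes covariance under $z_t$.

Let $\nu=(\nu_t)$ be a covector annihilating all the fields and brackets at a point. Each $\nu_t\in\mathbb R^Y$ sums to zero. Fix $s$, follow $Z_s$ for time $\tau\ge0$, and transport $\nu$ by the adjoint linearised flow. By (3),
$$\langle\dot\nu_t,\cdot\rangle=-k_t\,\mathrm{Cov}_t(\cdot,y),\qquad k_t:=\langle\nu_s,g_t\rangle.$$
Each $k_u$ is conserved, because
$$\dot k_u=-k_s\,\mathrm{Cov}_s(g_u,y)+k_s\,\mathrm{Cov}_s(y,g_u)=0.$$
In particular, $|\nu(\tau)|=O(1+\tau)$.

The function $\tau\mapsto\langle\nu_t,y\rangle$ is analytic. Its derivatives at zero are the pairings of $\nu$ with $\mathrm{ad}_{Z_s}^jZ_t$, so it vanishes identically. Differentiating it gives
$$k_t\,\mathrm{Var}_t(y)=\mathrm{Var}_s(y)\,\langle\nu_t,g_s\rangle. \tag{4}$$

Along the flow, $\dot V(s)=G(s,s)\mathrm{Var}_s(y)\ge\mathrm{Var}_s(y)$. Since $V$ is bounded, $\mathrm{Var}_s(y)$ is integrable in $\tau$. Hence $(1+\tau)\mathrm{Var}_s(y)\to0$ along a sequence of times, and the right side of (4) tends to zero along it.

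For $t\ne s$, row $t$ is fixed, and $\mathrm{Var}_t(y)\ge\mathbb E_t\mathrm{Var}_t(r\mid s')>0$. So $k_t=0$. Since $\sum_uk_u=0$, also $k_s=0$.

Thus, at time zero, $\nu_s$ annihilates every function of $s'$. It annihilates $y$, and hence $r$. As $s$ was arbitrary, $\nu$ annihilates the tangent space of the leaf. ∎

### B.4 Reaching every world model

It suffices to find, for each $w\in\mathcal W^H$, a point of $\mathcal M_H$ with world model $w$. Every neighbourhood of such a point has positive $|\sigma|$-mass, and hence positive prior mass.

**Improvement.** All rows in $H$ are optimal, so the integral curves of the fields $Z_s$ are admissible. By Lemmas 10 and 11 and the Chow–Rashevskii theorem, $\mathcal M_H$ contains a whole leaf. This proves the theorem for improvement.

**Transporting a tight row.** For control we must also position suboptimal rows. Given a smooth path $V_t$ in $\mathcal V$ on a compact interval, we *transport* a tight row $z_x$, with $x=(s,a)$, by solving
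$$\dot z_x=a_x\,z_x\delta_x^{V_t},\qquad a_x=\frac{\dot V_t(s)-\gamma\,\mathbb E_{z_x}\dot V_t(s')}{\mathbb E_{z_x}(\delta_x^{V_t})^2}.$$
This preserves tightness and total mass.

The solution exists on the whole interval. To see this, let $\omega_t$ be the tilt of the uniform law by a multiple of $\delta_x^{V_t}$ that is tight at $V_t$. It is positive and smooth in $t$. The quantity $K=-\langle\omega_t,\log z_x\rangle$ satisfies
$$|\dot K|=|\langle\dot\omega_t,\log z_x\rangle|\le CK.$$
So $z_x$ stays away from the boundary of the simplex.

**Reduction to a kernel in which all actions tie.** Fix $w=(R_x,P_x)_{x\in H}$, with optimal value $V$. Put
$$V_t=tV+(1-t)\frac{r_-}{1-\gamma}\mathbf 1 .$$
The function $R_x+\gamma P_xV_t-V_t(s)$ is affine in $t$, positive at $0$ and nonpositive at $1$. Let $t_x\in(0,1]$ be its zero. Put $t_*=\min_xt_x$ and $\bar V=V_{t_*}\in\mathcal V$.

There is a positive kernel with every row tight at $\bar V$. Lemma 9 then gives such a kernel $q$ in $\mathcal M_H$. Let $z$ be the kernel in the leaf of $q$ with world model $w$.

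Starting from $z$, decrease $t$ from $1$ to $t_*$. Hold row $x$ fixed until time $t_x$, and transport it afterwards. At all times each state has a tight row and no row has positive mean TD error. The optimal value is therefore $V_t$, and the path is admissible.

The path ends at a kernel $\bar z$ in the leaf of $q$ with every row tight at $\bar V$. By reversal and Lemma 10, it remains to show that $\bar z\in\mathcal M_H$.

**Replacing one policy at a time.** Let $\pi'\subseteq H$ be the rows of a deterministic policy. We claim that replacing these rows of $q$ by those of $\bar z$ gives a point of $\mathcal M_H$. The set
$$U=\{V'\in\mathcal V:\langle q_x,\delta_x^{V'}\rangle<0\text{ for all }x\in H\setminus\pi'\}$$
is open and convex, and contains $\bar V+\varepsilon\mathbf 1$ for small $\varepsilon>0$. Let $\Omega$ consist of the kernels in the leaf that agree with $q$ outside $\pi'$ and have $V^{\pi'}\in U$. The policy $\pi'$ is optimal throughout $\Omega$.

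The set $\Omega$ is connected. For $V'\in U$ and any function $f_x$, exactly one $\alpha_x$ makes the row proportional to $q_xe^{\alpha_x\delta_x^{V'}+f_x(s')}$ tight at $V'$. This $\alpha_x$ depends continuously on $(V',f_x)$, so $\Omega$ is a continuous image of $U\times\mathbb R^{S\times S}$.

Transporting the $\pi'$-rows of $q$ along $\bar V+\varepsilon\mathbf 1$ gives an admissible path into $\Omega$. Lemmas 10 and 11 and the Chow–Rashevskii theorem now give $\Omega\subseteq\mathcal M_H$. Transporting the $\pi'$-rows of $\bar z$ in the same way gives points of $\Omega$ that converge to the claimed replacement as $\varepsilon\downarrow0$. The claim follows because $\mathcal M_H$ is closed.

The replacement again has every row tight at $\bar V$. Repeating the argument for policies that cover $H$ gives $\bar z\in\mathcal M_H$, which proves Theorem 1. ∎

## C Proofs of Corollaries 2 and 3 and Proposition 4

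**Corollary 2.** By Theorem 1, the closure of the image of $\Theta$ contains $\mathcal W^H$, which has dimension $S|H|$. In the Lipschitz case, this closure has Hausdorff dimension at most $d$. In the definable case the same holds, since neither images nor closures increase dimension (van den Dries & Miller, 1996). ∎

**Posterior concentration.** For the remaining two proofs, let $\mathcal M$ be the support of the law of $q_\theta$ in $\mathcal K$. With $c$ as in (1), a small neighbourhood of a best fit has positive prior mass and likelihood at least $e^{n(h(m)-c/2)}$. The posterior therefore concentrates on $\mathrm{Fit}(m)$ whenever $N/n\to m$ and $n\to\infty$.

By compactness, an agent with bounded continuous $\Psi$ is consequently reliable at a state if the following condition holds:

(∗) Whenever the best action there is unique, it uniquely maximises $\Psi(q)$ at that state for every $q\in\mathrm{Fit}(m)$.

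**Corollary 3.** By Theorem 1, condition (∗) fails at $s_0$ for some $m$ and $q\in\mathrm{Fit}(m)$. For small $\varepsilon>0$, the environment $m+\varepsilon q$ has the same unique best action. By Gibbs' inequality, its only best fit is $q$. In this environment $\hat Q_n\to\Psi(q)$ almost surely. ∎

**Proposition 4.** Let $\mathcal M$ consist of the kernels in the leaf of the uniform kernel that have $\Gamma_s\in E$ for some $s$. This set is closed. Take any prior with support $\mathcal M$.

Suppose that $m$ has a unique best action $a$ at $s$. On the leaf, $\langle m,\log q\rangle$ is strictly concave in minimal natural parameters. It is maximised at the kernel $q^*$ with the true world model.

If $a$ were not uniquely best in some $q\in\mathrm{Fit}(m)$, the segment from $q$ to $q^*$ would contain a point with $\Gamma_s=0$. Since $\Gamma_s(q^*)>0$, a strictly later point would have $\Gamma_s\in E\setminus\{0\}$. That point lies in $\mathcal M$ and fits better than $q$, a contradiction. So (∗) holds at every state. ∎

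## D Proof of Theorem 5

Let $B$ be the $SA\times S$ matrix with rows $e_s-\gamma P_{(s,a)}$. All actions are optimal exactly when $R=BV$ for some $V$.

**Optimality regions are unions of fibres.** Choose local product coordinates in which $\Phi$ is the first projection. Let $O_\pi$ be the set on which $\pi$ is optimal. It is the closure of the set on which $\pi$ is uniquely optimal. It is therefore also the closure of the set on which the decoded policy is $\pi$, and hence a union of fibres.

The same holds for $O=\bigcap_\pi O_\pi$, and for the intersection $O^x$ over policies that avoid row $x$.

**Tangent directions.** At a point of $O$, map a perturbation $\Delta$ of the kernel to
$$\Lambda(\Delta)=\big(\langle\Delta_x,\delta_x^V\rangle\big)_{x\in X}\in\mathbb R^X/\operatorname{range}B.$$
This map is onto. Differentiating $R=BV$ shows that its kernel is the tangent space of $O$. Dropping the equation for row $x$ shows that $O^x$ is a manifold with boundary $O$, whose tangent cone spans $\Lambda^{-1}(\mathbb R[e_x])$. Here $[e_x]\ne0$, because the rows other than $x$ contain a policy and so have rank $S$.

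**Lower bound.** Let $z'$ lie in the fibre of $z$. Translation along the fibres is a local $C^1$ diffeomorphism that takes $z$ to $z'$ and preserves $O$ and every $O^x$. Its derivative induces an isomorphism
$$\mathbb R^X/\operatorname{range}B\to\mathbb R^X/\operatorname{range}B'$$
sending each $[e_x]$ to $\lambda_x[e_x]$, with $\lambda_x\ne0$. It follows that
$$B'=\operatorname{diag}(\lambda)BC,\qquad R'=B'V',$$
for some invertible $S\times S$ matrix $C$ and some vector $V'$.

We may normalise $C$ to have unit Frobenius norm. The constraint $B'\mathbf 1=(1-\gamma)\mathbf 1$ then determines $\lambda$. The world models on the fibre therefore lie in a set of dimension at most $S^2-1+S$.

The fibre has codimension $d$, so the linear map from kernels to world models has rank at least $S^2A-d$ on it. Hence $S^2A-d\le S^2+S-1$, which is the claimed bound.

**Attainment.** For $C$ near the identity with $\det C=1$, and small $b\in\mathbb R^S$, consider the local group action
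$$(B,R)\mapsto\operatorname{diag}(\lambda)\,(BC,\ R+Bb),$$
where $\lambda>0$ restores the row sums. For $C=I$, this is potential-based shaping (Ng et al., 1999).

The advantage vector of a policy is the unique element of $R+\operatorname{range}B$ that vanishes on its rows. The action multiplies this vector by $\operatorname{diag}(\lambda)$, so it preserves optimal policies.

If $(C,b)$ fixes $(B,R)$, every row of $B$ is a left eigenvector of $C$. There are at least $S+1$ rows, and every $S$ of them are independent, so $C$ is scalar. Then $C=I$ and $b=0$.

The orbits thus form a smooth local foliation of dimension $S^2+S-1$. Composing its local quotient map with the map from kernels to world models gives the required $\Phi$. ∎
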